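# The sharp truncation index for minimum norm interpolation in the $\ell_1(\mathbb N)$ space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Xu reduced minimum norm interpolation in $\ell_1(\mathbb N)$ to a finite linear program, whose size is controlled by the conditioning of the measurements. We prove a reduction theorem that contains theirs and specifies the required constraints by an explicit formula. For interpolation by weighted power series at $m$ nodes of the closed unit disk, the bound depends only on $m$ and the weight. We show that it is sharp, up to replacing $m$ by $m+O(m^{1/3}\log^{2/3}m)$ with absolute constants, for all regular log-convex weights. The main tool is a Mhaskar–Rakhmanov–Saff inequality for exponential sums with complex nodes.

*Keywords:* Minimum norm interpolation; linear programming; truncation; exponential sums; equilibrium measure.

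Mathematics Subject Classification 2020: 41A05, 41A17, 46B45

## 1. Introduction

Minimum norm interpolation in $\ell_1(\mathbb N)$ asks for a sequence of least norm satisfying $m$ linear conditions. Cheng and Xu [4, Theorems 4.4 and 5.4] proved that the problem is finite-dimensional when the conditions are given by sequences in $c_0$. Its dual is a linear program whose constraints come from the first $k_0$ coordinates, and one dual solution reduces the original problem to a finite linear system. Their index $k_0$ depends on the Euclidean radius of an auxiliary polytope. It can tend to infinity as two interpolation nodes approach each other, even for $m=2$. The cost of the method is left open in [4, Remark 5.5].

The representer theorems and duality methods of [2, 3, 18–20] bound the number of nonzero components of a solution, or locate them once a dual solution is known. They do not say in advance how many coordinates must be examined. Adcock [1] gives truncation rules for approximate recovery, which depend on the spacing of the nodes. For geometric sequences, an exact finite reduction goes back to Dahleh and Pearson [5] in control theory, where the optimal solution can have arbitrarily high order [10].

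This paper determines the size of the exact reduction. To a decreasing log-convex weight $w=(w_k)$ we attach an explicit function $\mu$, and we put
$$E(n):=n^{1/3}(\log 16n)^{2/3}.$$
Theorem 5.1 shows that a system of measurements of *order* at most $n$ requires only the coordinates $k$ with $\mu(k)<n+2E(n)$. Every system in $c_0$ has finite order, so this includes the theorems of Cheng and Xu. Interpolation by $\sum_k x_kw_kz^k$ at any $m$ nodes of the closed unit disk has order at most $m$. Let $K_w(m)$ be the last coordinate needed in that problem for the worst nodes and data. For regular weights that decay faster than every power, Theorem 5.2 gives
$$m-4E(m)<\mu(K_w(m))<m+2E(m).$$
In particular,
$$K_w(m)\sim\frac{1+r}{1-r}\,m\quad(w_k=r^k),\qquad K_w(m)\sim\Big(\frac{\sqrt\pi\,\Gamma(\alpha)}{c\,\Gamma(\alpha+\frac12)}\,m\Big)^{1/\alpha}\quad(w_k=e^{-ck^\alpha},\ 0<\alpha<1).$$

By duality, the question is where a weighted exponential sum attains its maximum. For polynomials this is the subject of the Mhaskar–Rakhmanov–Saff theory [11, 13] and its discrete version [6, 12]. Our function $\mu$ comes from that theory, and our lower bound uses its standard device of discretizing an equilibrium measure.

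Exponential sums with real exponents can be compared with polynomials by Descartes' rule of signs; see [7, Lemma 12.8]. For complex exponents, the restricted range and extrapolation inequalities of [7, 8, 21] have the correct order but not the sharp constant. For geometric weights, Szehr, Reeb and Wolf [15] obtained estimates free of node separation by using Blaschke products, and the ratio $(1+r)/(1-r)$ is familiar from powers of a Blaschke factor [16]. We therefore claim no new idea for the leading term when $r$ is fixed. The new analytic ingredient is Theorem 3.3, which reaches the polynomial threshold for arbitrary complex nodes and all log-convex weights, with absolute constants.

Section 2 sets up the problem and defines $\mu$. Section 3 proves the inequality for exponential sums. In Sec. 4 we bound the size of the linear program from both sides. Section 5 contains the main theorems, and Sec. 6 works out examples.

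## 2. The $\ell_1$ Interpolation Problem

In this section we state the problem and introduce the quantities that govern its size. We take $\mathbb N=\{0,1,2,\dots\}$, and the spaces $\ell_1$, $c_0$, $\ell_\infty$ are real. Products of sequences are taken componentwise.

Let $S=\{\mathbf a_1,\dots,\mathbf a_m\}\subset\ell_\infty$ be linearly independent, with span $\mathscr A$. Given a nonzero $\mathbf y\in\mathbb R^m$, we seek the vectors $\mathbf x\in\ell_1$ that attain
$$m_S:=\inf\{\|\mathbf x\|_1:\langle\mathbf a_j,\mathbf x\rangle=y_j,\ 1\le j\le m\}.\tag{2.1}$$
The *truncation index* of $\mathscr A$ is the least $K$ such that (2.1) has a solution supported in $\{0,\dots,K\}$ for every $\mathbf y$. It is at least $m-1$.

Let $w\in c_0$ be positive, and let $z_1,\dots,z_m$ be distinct points of the closed unit disk that form a set closed under conjugation. The real sequences in the complex span of the sequences $(w_kz_j^k)_{k\ge0}$ form an $m$-dimensional space, which we call a *kernel system*. For this space, (2.1) is interpolation at the nodes $z_j$ by the series $\sum_kx_kw_kz^k$. We write $K_w(m)$ for the supremum of the truncation indices of all kernel systems with $m$ nodes.

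Let $\mathscr E_n$ be the set of complex sequences that satisfy a linear recurrence of order $n$ with constant coefficients, all of whose characteristic roots lie in the closed unit disk. It contains the sums $\sum_{j\le n}c_jz_j^k$ with $|z_j|\le1$, and the sequences supported in $\{0,\dots,n-1\}$. For $\mathbf u\in\mathscr E_n$, the series $\sum_ku_kz^{-k}$ is a rational function of degree at most $n$, with poles among the characteristic roots.

We say that $\mathscr A$ has *order at most $n$* with respect to $w$ if for each $\mathbf a\in\mathscr A$ there is $\mathbf u\in\mathscr E_n$ with
$$\|\mathbf a-w\mathbf u\|_\infty\le\tfrac13\|\mathbf a\|_\infty.\tag{2.2}$$
The roots may depend on $\mathbf a$, and the members of $\mathscr A$ need not tend to zero.

**Lemma 2.1.** *A kernel system with $m$ nodes has order at most $m$. Every finite-dimensional subspace of $c_0$ has finite order with respect to every positive weight.*

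**Proof.** The first assertion is immediate. For the second, compactness of the unit sphere gives an $n$ such that $|a_k|\le\|\mathbf a\|_\infty/3$ for all $\mathbf a\in\mathscr A$ and $k\ge n$. Take $u_k=a_k/w_k$ for $k<n$, and $u_k=0$ otherwise. □

Call $Q:[0,\infty)\to\mathbb R$ *admissible* if it is continuous, concave and strictly increasing. Let $q$ be its right derivative and put $w_k=e^{-Q(k)}$. Every positive, strictly decreasing, log-convex sequence arises in this way. An admissible $Q$ is *regular* if $tq(t)$ is nondecreasing. In that case $q$ is locally Lipschitz on $(0,\infty)$, because $0\le q(t)-q(t')\le q(t)(1-t/t')$ for $t<t'$.

Set $\mu(0)=0$ and, for real $N>0$,
$$\mu(N):=\min_{0\le\gamma<1}\bigg\{N\big(\gamma-(1-\gamma^2)\operatorname{artanh}\gamma\big)+\frac1\pi\int_{\gamma^2N}^Nq(t)\sqrt{\frac{t-\gamma^2N}{N-t}}\,dt\bigg\}.\tag{2.3}$$
At $\gamma=0$ the expression in braces is the classical Mhaskar–Rakhmanov–Saff integral for the half-line. We use the notation
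$$b:=\gamma^2N,\qquad t(\theta):=N\cos^2\tfrac\theta2+b\sin^2\tfrac\theta2,\qquad h(\theta):=q(t(\theta)),\qquad M[F]:=\frac1\pi\int_0^\pi F(\theta)\,d\theta.$$
We also put $L:=2\operatorname{artanh}\gamma$ and $\beta:=e^{-L}=(1-\gamma)/(1+\gamma)$. Note that $\frac12(N-b)\sinh L=\gamma N$.

**Lemma 2.2.** *Let $Q$ be admissible. The minimum in (2.3) is attained at the unique $\gamma\in(0,1)$ with $L=M[h]$. For this $\gamma$,*
$$\mu(N)=\gamma N+\tfrac12(N-b)M[h\cos\theta]\ \ge\ \tfrac12(N-b)(\sinh L-L).\tag{2.4}$$
*The ratio $\mu(N)/N$ is nonincreasing, and*
$$N\tanh\big(q(N)/2\big)\le\mu(N)\le N.\tag{2.5}$$
*If $Q$ is regular, then $\mu$ is nondecreasing and $\mu(N)\le Nq(N)$.*

**Proof.** Denote the expression in braces by $\Phi(N,\gamma)$. Writing $\sqrt{t-b}=\frac12\int_b^t(t-s)^{-1/2}ds$ and applying Tonelli's theorem, we find
$$\partial_\gamma\Phi=\gamma N(L-M[h]).$$
As a function of $\gamma\in(0,1)$, the mean $M[h]$ is positive, continuous and nonincreasing, while $L$ increases from $0$ to $\infty$. This proves the first assertion.

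The substitution $t=t(\theta)$ gives
$$\Phi(N,\gamma)=\tfrac12(N-b)\big(\sinh L-L+M[h(1+\cos\theta)]\big),$$
which yields (2.4). For fixed $\gamma$, this formula shows that $\Phi/N$ is nonincreasing in $N$. If $Q$ is regular, it also shows that $\Phi$ is nondecreasing in $N$ and that $\Phi(N,0)=M[tq(t)]\le Nq(N)$.

Since $h$ is nondecreasing on $[0,\pi]$, we have $M[h\cos\theta]\le0$, and so $\mu(N)\le N$. For constant $q$, (2.4) gives $\mu(N)=N\tanh(q/2)$. The lower bound in (2.5) follows because $\Phi$ increases with $q$. □

From now on, once $N$ is given, $\gamma,b,L,\beta,t$ and $h$ refer to the minimizer.

## 3. Dual Extremal Problem

The dual of (2.1) is
$$\max\bigg\{\sum_{j=1}^mc_jy_j:\Big\|\sum_{j=1}^mc_j\mathbf a_j\Big\|_\infty\le1\bigg\}.\tag{3.1}$$
It has one constraint for each coordinate. To find the constraints that matter, we estimate in this section how large a weighted exponential sum can be at a given index.

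We need the following result of Spijker [14]. Its use for estimating coefficients is due to LeVeque and Trefethen [9].

**Lemma 3.1.** *If $R$ is a rational function of degree at most $n$ with no pole on a circle $\Gamma$, then $\int_\Gamma|R'(z)|\,|dz|\le2\pi n\max_\Gamma|R|$.*

Fix an admissible $Q$ and $N>0$. Let $P[F]$ denote the Poisson integral of $F$ in the open unit disk $\mathbb D$. For $\xi\in\mathbb D$ define
$$Y(\xi):=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+\xi}{e^{i\theta}-\xi}\,h(\theta)\,d\theta,\qquad B(\xi):=\frac{\xi+\beta}{1+\beta\xi},\qquad Z:=Be^Y.\tag{3.2}$$
The function $h$ is even and bounded, and $h\ge q(N)>0$. Hence $Y$ is real on $(-1,1)$, $\operatorname{Re}Y=P[h]$, $Y(0)=L$ and $Z(0)=1$. The next lemma is the reason why no node is worse than $z=1$.

**Lemma 3.2.** *We have $|Z(\xi)|>1$ whenever $\xi\in\mathbb D$ and $\operatorname{Re}\xi>0$. Each point of the closed unit disk has exactly one preimage under $Z$, counted with multiplicity.*

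**Proof.** The lower limit of $\log|Z|$ at the unit circle is at least $q(N)>0$. By Rouché's theorem, if $|\lambda|\le1$ then $Z-\lambda$ has as many zeros as $Z$, namely one.

Let $\xi=iv$ with $-1<v<1$, and put $c=(1-v^2)/(1+v^2)$. The Poisson kernel at $\xi$ is $(1-v^2)/(1+v^2-2v\sin\theta)$. By convexity, the average of its values at $\theta$ and $-\theta$ is at least $c$. Thus $\operatorname{Re}Y(iv)\ge cL$. For $g=-\log|B(iv)|$, direct computation and the concavity of $\tanh$ give
$$\tanh g=\frac{1-|B(iv)|^2}{1+|B(iv)|^2}=c\tanh L\le\tanh(cL).$$
Hence $\log|Z|\ge0$ on the imaginary diameter. The function $\log|Z|$ is harmonic in the right half-disk, so it is positive there by the minimum principle. □

**Theorem 3.3.** *Let $Q$ be admissible, and let $\mathbf u\in\mathscr E_n$ be such that $w\mathbf u$ is bounded. For every integer $N\ge1$ and every $\tau>0$,*
$$w_N|u_N|\le4n\exp\big(2n\tau-2\mu(N)\tanh\tau\big)\,\|w\mathbf u\|_\infty.\tag{3.3}$$

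**Proof.** We first bound a generating function on a family of circles, then transfer these bounds to one circle by means of $Z$, and finally extract the $N$th coefficient.

Assume $\|w\mathbf u\|_\infty=1$. Put $\omega=N/(N+1)$ and $R(z)=\sum_ku_k\omega^kz^{-k}$. This is a rational function of degree at most $n$ with all its poles in $\mathbb D$. By concavity, $Q(k)\le Q(t)+(k-t)q(t)$ for every $t>0$. Summing a geometric series, we obtain
$$|R(z)|\le(N+1)e^{Q(t)-tq(t)}\qquad\text{when }|z|=e^{q(t)}.\tag{3.4}$$

By Lemma 3.2, $R\circ Z$ has at most $n$ poles $\xi_j$ in $\mathbb D$, counted with multiplicity, and $\operatorname{Re}\xi_j\le0$. Multiply $R\circ Z$ by the Blaschke product with zeros $\xi_j$. The result is analytic in $\mathbb D$, and it is bounded because $|Z|>1$ near the unit circle. The radial limits of $Z$ have modulus $e^h$ almost everywhere. By (3.4), the boundary values of the product are therefore at most $(N+1)e^{H}$ in modulus, where $H(\theta)=Q(t(\theta))-t(\theta)h(\theta)$.

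Take $\xi=e^{-2\tau}$. Each Blaschke factor has modulus at least $\xi$ at this point, since
$$|\xi-\xi_j|^2-\xi^2|1-\bar\xi_j\xi|^2=(1-\xi^4)|\xi_j|^2-2\xi(1-\xi^2)\operatorname{Re}\xi_j\ge0.$$
The Poisson–Jensen inequality now gives $|R(Z(\xi))|\le(N+1)\exp(P[H](\xi)+2n\tau)$. The same argument applies to every rotation $R(e^{i\phi}z)$. Hence
$$\max_\Gamma|R|\le(N+1)\exp\big(P[H](\xi)+2n\tau\big),\tag{3.5}$$
where $\Gamma$ is the circle about the origin of radius $Z(\xi)>1$.

Integration by parts and Lemma 3.1 yield
$$\omega^N|u_N|=\bigg|\frac1{2\pi N}\int_\Gamma R'(z)z^N\,dz\bigg|\le\frac nN\,Z(\xi)^N\max_\Gamma|R|.$$
Put $s=\tanh\tau=(1-\xi)/(1+\xi)$. Then $B(\xi)=(1-s\gamma)/(1+s\gamma)\le e^{-2s\gamma}$. Using (3.5) and $(1+1/N)^{N+1}\le4$, we arrive at
$$w_N|u_N|\le4n\exp\big(2n\tau-2s\gamma N+P[D](\xi)\big),\tag{3.6}$$
where $D=Q(t)+(N-t)q(t)-Q(N)$ with $t=t(\theta)$.

By concavity, $D\ge0$. The Poisson kernel at $\xi$ satisfies
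$$\frac{1-\xi^2}{(1-\xi)^2\cos^2\frac\theta2+(1+\xi)^2\sin^2\frac\theta2}\le\frac{s}{\sin^2\frac\theta2}.$$
We have $N-t=(N-b)\sin^2\frac\theta2$ and $Q(N)-Q(t)=O(\theta^2)$. Integrating by parts with the primitive $-2\cot\frac\theta2$ gives
$$M\bigg[\frac{Q(N)-Q(t)}{\sin^2\frac\theta2}\bigg]=(N-b)M[h(1+\cos\theta)].$$
Therefore, by (2.4),
$$P[D](\xi)\le s\,M\big[D/\sin^2\tfrac\theta2\big]=-s(N-b)M[h\cos\theta]=2s\big(\gamma N-\mu(N)\big).$$
Substituting this in (3.6) proves (3.3). □

**Corollary 3.4.** *In the setting of Theorem 3.3, if $\mu(N)\ge n+2E(n)$, then $w_N|u_N|\le\frac14\|w\mathbf u\|_\infty$.*

**Proof.** Let $\Lambda=\log16n$, $\tau=(\Lambda/n)^{1/3}$ and $E=E(n)$. Then $n\tau^2=\Lambda/\tau=E$ and $\tau^2\le2$. Since $\tau\coth\tau\le1+\tau^2/3$,
$$\Big(n+\frac\Lambda{2\tau}\Big)\tau\coth\tau\le n+\frac E3+\frac E2+\frac{E\tau^2}6\le\mu(N).$$
Thus the exponent in (3.3) is at most $-\Lambda$. □

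## 4. The Size of the Linear Programming Problem

We now identify a set of constraints that suffices in (3.1), and then show that its last index cannot be much smaller. Put
$$J_n:=\{k\in\mathbb N:\mu(k)<n+2E(n)\}.$$
By (2.5), this set is finite if $tq(t)\to\infty$. For regular $Q$ it is an initial segment of $\mathbb N$.

**Theorem 4.1.** *Let $Q$ be admissible with $tq(t)\to\infty$, and let $\mathscr A$ have order at most $n$. Then*
$$|a_k|\le\tfrac23\|\mathbf a\|_\infty\qquad(\mathbf a\in\mathscr A,\ k\notin J_n).\tag{4.1}$$
*Consequently, (3.1) is the linear program*
$$\max\bigg\{\sum_{j=1}^mc_jy_j:-1\le\sum_{j=1}^mc_ja_{j,k}\le1,\ k\in J_n\bigg\}.\tag{4.2}$$

**Proof.** Choose $\mathbf u$ as in (2.2). Then $\|w\mathbf u\|_\infty\le\frac43\|\mathbf a\|_\infty$, and Corollary 3.4 gives $|a_k|\le(\frac13+\frac14\cdot\frac43)\|\mathbf a\|_\infty$ for $k\notin J_n$. Hence $\|\mathbf a\|_\infty=\max_{k\in J_n}|a_k|$. □

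For the converse, we construct a weighted polynomial whose maximum occurs late. Its zeros will follow the constrained equilibrium measure of the next lemma (compare [6, 12]). The bound on $t\rho(t)$ is what makes our constants independent of the weight.

**Lemma 4.2.** *Let $Q$ be regular and $N>0$. There is a density $\rho$ on $[0,N]$, of total mass $\mu(N)$, such that*
$$0\le\rho\le1,\qquad\rho=1\ \text{on }[0,b],\qquad t\rho(t)\le3\mu(N).$$
*Its potential $U(t)=\int_0^N\log|t-s|\,\rho(s)\,ds$ differs from $Q$ by a constant on $[b,N]$.*

**Proof.** Since $h$ is Lipschitz, $Y$ extends continuously to the closed disk. For $0\le\theta\le\pi$ write $B(e^{i\theta})=e^{i\varphi}$ with $0\le\varphi\le\pi$. Define $\rho=1$ on $[0,b]$ and
$$\pi\rho(t(\theta))=\varphi+\operatorname{Im}Y(e^{i\theta}).$$

We first compute the mass and the potential. The map $\zeta=\frac{N+b}2+\frac{N-b}4(\xi+\xi^{-1})$ sends $\mathbb D$ conformally onto the complement of $[b,N]$ in the Riemann sphere. It sends $e^{i\theta}$ to $t(\theta)$, the segment $(-1,-\beta]$ onto $[0,b)$, and the upper half-disk onto the lower half-plane. Thus $G(\zeta):=Y(\xi)+\operatorname{Log}B(\xi)$ is analytic off $[0,N]$ and vanishes at infinity. In the lower half-plane, $\operatorname{Im}G$ is bounded, with boundary values $\pi\rho$ on $(0,N)$ and $0$ outside $[0,N]$. The Poisson formula therefore gives
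$$G(\zeta)=\int_0^N\frac{\rho(s)\,ds}{\zeta-s}.$$
By (2.4), the total mass is
$$\lim_{\zeta\to\infty}\zeta G(\zeta)=\frac{N-b}4\big(Y'(0)+\beta^{-1}-\beta\big)=\frac{N-b}2\big(M[h\cos\theta]+\sinh L\big)=\mu(N).$$
The potential $U$ is continuous in the plane. As $\varepsilon\downarrow0$, its derivative $\partial_tU(t-i\varepsilon)=\operatorname{Re}G(t-i\varepsilon)$ tends to $q(t)$ uniformly on $[b,N]$. Hence $U-Q$ is constant there.

We next estimate $\rho$. Write $t=t(\theta)$, $t'=t(\psi)$ and $\sigma=\frac12(N-b)\sin\theta=\sqrt{(N-t)(t-b)}$. The formula for the conjugate of an even function reads
$$\operatorname{Im}Y(e^{i\theta})=\frac{\sin\theta}\pi\int_0^\pi\frac{h(\psi)-h(\theta)}{\cos\psi-\cos\theta}\,d\psi=\frac\sigma\pi\int_0^\pi\frac{q(t')-q(t)}{t'-t}\,d\psi\le0.$$
Thus $\rho\le1$. From $e^{i\varphi/2}=\sqrt{N/t}\,(\cos\frac\theta2+i\gamma\sin\frac\theta2)$ we get $t\sin\varphi=\sigma\sinh L$ and $t\sin^2\frac\varphi2\le b$. Put
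$$\Delta(t,t'):=\frac{t'q(t')-tq(t)}{t'-t}=q(t')+t\,\frac{q(t')-q(t)}{t'-t}.$$
Since $M[h]=L$, it follows that
$$\pi t\rho(t)=t(\varphi-\sin\varphi)+\sigma(\sinh L-L)+\frac\sigma\pi\int_0^\pi\Delta(t,t')\,d\psi.\tag{4.3}$$
All three terms are nonnegative, the last by regularity. Hence $\rho\ge0$, and so $b\le\mu(N)$. This also proves $t\rho(t)\le3\mu(N)$ on $[0,b]$.

Because $\varphi-\sin\varphi\le\pi\sin^2\frac\varphi2$, the first term in (4.3) is at most $\pi\mu(N)$. The second is at most $\mu(N)$ by (2.4). For the third, the symmetry of $\Delta$ and regularity give
$$\Delta(t,t')\le q(\max\{t,t'\})\le\frac{2Nq(N)}{t+t'}.$$
The mean of $1/(t+t')$ over $\psi$ is $((t+b)(t+N))^{-1/2}$, so the third term is at most $2Nq(N)$.

If $q(N)\le1$, then (2.5) gives $Nq(N)\le\mu(N)/\tanh\frac12\le2.2\mu(N)$, and the sum in (4.3) is less than $3\pi\mu(N)$. If $q(N)>1$, then (2.5) gives $t\rho(t)\le N\le2.2\mu(N)$ directly. □

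**Lemma 4.3.** *Let $Q$ be regular, and let $N,m$ be positive integers with $\mu(N)\le m$. There is a real polynomial $p_0$ of degree at most $\mu(N)+2$ such that $p_0(N)\ne0$ and*
$$w_k|p_0(k)|\le(12em)^2\,w_N|p_0(N)|\qquad(0\le k\le N).$$

**Proof.** Let $d\nu=\rho\,ds$ and $d=\lfloor\mu(N)\rfloor$. For $0\le j\le d$, let $s_j$ be the least nonnegative point with $\nu([0,s_j])=j$. Put $s_{d+1}=N$ and $I_j=[s_j,s_{j+1}]$. The intervals $I_0,\dots,I_{d-1}$ have mass one, and $I_d$ has mass less than one. Define
$$p_0(t)=t\,(t-\lfloor b\rfloor)\prod_{j=1}^{d-1}(t-s_j).$$
All its zeros are less than $N$. Since $s_j=j$ for $j\le b$ and $\lfloor b\rfloor\le d$, it vanishes at every integer in $[0,b]$.

Fix $t\in(b,N)$, and choose $i$ with $s_i\le t<s_{i+1}$. The function $F(s)=\log(|t-s|/(N-s))$ decreases on $[0,t)$ and increases on $(t,N)$. Hence, for $1\le j\le d-1$,
$$F(s_j)\le\int_{I_{j-1}}F\,d\nu\quad\text{if }j\le i,\qquad F(s_j)\le\int_{I_j}F\,d\nu\quad\text{if }j>i.$$
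The intervals used here are distinct, and at most two of $I_0,\dots,I_d$ are left over.

For $0<\eta\le\frac12$, Lemma 4.2 gives $\nu\{s:|s-t|<\eta t\}\le12m\eta$. Also $-F(s)\le\log(N/t)+\log^+(t/|t-s|)$. A leftover interval $I$ has mass at most one, so
$$-\int_IF\,d\nu\le\log\frac Nt+\int_0^\infty\min\{1,12me^{-v}\}\,dv=\log\frac Nt+\log(12em).$$
The first two factors of $p_0$ contribute at most $2\log(t/N)$ to $\log|p_0(t)/p_0(N)|$. Finally, $\int F\,d\nu=U(t)-U(N)=Q(t)-Q(N)$. Adding these estimates yields
$$\log|p_0(t)/p_0(N)|\le Q(t)-Q(N)+2\log(12em).\qquad\square$$

**Proposition 4.4.** *Let $Q$ be regular, and let $K,m$ be positive integers with $\mu(K)\le m-4E(m)$. Then some kernel system with $m$ nodes in $(0,1)$ contains a sequence $\mathbf a$ with $\max_{k\le K}|a_k|<\|\mathbf a\|_\infty$.*

**Proof.** Write $E=E(m)$, $\Lambda=\log16m$ and $\delta=E/m$. The hypothesis implies $\delta<\frac14$, so $E=\Lambda/\sqrt\delta>5$. Let $N=\lceil(1+\delta)K\rceil$. By Lemma 2.2,
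$$\mu(N)\le\frac NK\,\mu(K)\le(1+\delta)\mu(K)+1\le m-3E+1.$$
Take $p_0$ from Lemma 4.3, and let $T_d$ be the Chebyshev polynomial of degree $d=\lceil2E\rceil$. The polynomial
$$p(t)=p_0(t)\,T_d(2t/K-1)$$
has degree at most $m-E+4<m$. Its Chebyshev factor is bounded by one on $[0,K]$. At $N$ that factor is at least
$$T_d(1+2\delta)=\cosh\big(2d\operatorname{arsinh}\sqrt\delta\big)\ge\tfrac12e^{3d\sqrt\delta/2}.\tag{4.4}$$
The right side is at least $\frac12(16m)^3>(12em)^2$. Therefore
$$w_N|p(N)|>\max_{k\le K}w_k|p(k)|.\tag{4.5}$$

The kernel system with nodes $z_j=e^{-j\varepsilon}$, $1\le j\le m$, contains the sequence
$$a_k=w_ke^{-\varepsilon k}\,p\big((1-e^{-\varepsilon k})/\varepsilon\big).$$
As $\varepsilon\downarrow0$, it converges componentwise to $w_kp(k)$. The strict inequality (4.5) involves finitely many indices, so it persists for small $\varepsilon$. □

## 5. Solution to the $\ell_1$ Interpolation Problem

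It remains to pass from the linear program to (2.1). We first give the reduction and then prove its sharpness.

**Theorem 5.1.** *Let $Q$ be admissible with $tq(t)\to\infty$, and let $\mathscr A\subset\ell_\infty$ have order at most $n$. Given $\mathbf y\ne0$, let $\mathbf c'$ be any solution of (4.2), and put*
$$\mathbf a'=\sum_jc_j'\mathbf a_j,\qquad\mathscr N=\{k\in J_n:|a_k'|=1\}.$$

(i) *The infimum $m_S$ is attained and equals the value of (4.2).*

(ii) *The solutions of (2.1) are exactly the vectors supported in $\mathscr N$ that satisfy*
$$\sum_{k\in\mathscr N}a_{j,k}x_k=y_j\quad(1\le j\le m),\qquad a_k'x_k\ge0\quad(k\in\mathscr N).$$

(iii) *Every $\mathbf x\in\ell_1$ that satisfies the interpolation conditions obeys*
$$\sum_{k\notin J_n}|x_k|\le3\big(\|\mathbf x\|_1-m_S\big).$$

**Proof.** Let $v$ be the value of (4.2). By Theorem 4.1, restriction to $J_n$ is an isometry on $\mathscr A$, and $v$ is the norm of the functional $\sum c_j\mathbf a_j\mapsto\sum c_jy_j$. A Hahn–Banach extension of this functional to $\ell_\infty(J_n)$ is an interpolant of norm $v$ supported in $J_n$.

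For any interpolant $\mathbf x$ we have $\langle\mathbf a',\mathbf x\rangle=v$, and hence
$$\|\mathbf x\|_1-v=\sum_k\big(|x_k|-a_k'x_k\big).$$
Every term is nonnegative, which proves (i). By (4.1), a term with $k\notin J_n$ is at least $|x_k|/3$, which proves (iii). Requiring all terms to vanish gives (ii). □

Taking $Q(t)=t$ and using Lemma 2.1, we recover the reduction of [4, Theorems 4.4 and 5.4] for every system in $c_0$. For kernel systems we may take $n=m$. The set $J_m$ can then be computed before the nodes or the data are known.

**Theorem 5.2.** *Let $Q$ be regular.*

(i) *If $K\ge1$ is an integer and $\mu(K)\le m-4E(m)$, there are $m$ distinct nodes in $(0,1)$ and nonzero data for which every minimum norm interpolant satisfies $x_0=\dots=x_K=0$.*

(ii) *If $tq(t)\to\infty$, then for every $m\ge1$,*
$$m-4E(m)<\mu(K_w(m))<m+2E(m).$$
*Otherwise, $K_w(m)=\infty$ for all sufficiently large $m$.*

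**Proof.** Take the system and the sequence $\mathbf a$ of Proposition 4.4. Regularity implies $w\in c_0$, so $\mathbf a$ attains its norm at some $k^*>K$. Choose $y_j=a_{j,k^*}$. The unit vector at $k^*$ interpolates these data. Hence every solution satisfies $\|\mathbf x\|_1\le1$ and
$$\|\mathbf a\|_\infty=|\langle\mathbf a,\mathbf x\rangle|\le\sum_k|a_k||x_k|.$$
This forces $x_k=0$ whenever $|a_k|<\|\mathbf a\|_\infty$, which proves (i).

Suppose that $tq(t)\to\infty$. Then $J_m$ is a finite initial segment, and Theorem 5.1 gives $K_w(m)\in J_m$. This is the upper bound. If the lower bound failed, we would have $m\ge2$ and $K_w(m)\ge m-1\ge1$. Part (i) with $K=K_w(m)$ would then contradict the definition of $K_w(m)$.

If $tq(t)$ does not tend to infinity, it is bounded, and so is $\mu$ by Lemma 2.2. For large $m$, part (i) then applies to every $K$. □

**Remark 5.3.** Sharpness refers to the worst choice of nodes, and we do not claim that the error term $E(m)$ is optimal. For arbitrary systems in $c_0$, no bound in terms of $m$ alone is possible, as a single coordinate functional shows. Theorem 5.1 also applies to the cosine or Chebyshev features $a_{j,k}=w_k\cos k\theta_j$, with $n=2m$, but we do not claim a sharp constant for them.

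## 6. Examples

We conclude by evaluating the bounds for specific weights.

For $w_k=r^k$ with $0<r<1$, Lemma 2.2 gives $\mu(N)=N(1-r)/(1+r)$. Hence, for all $m$ and $r$,
$$\frac{1+r}{1-r}\big(m-4E(m)\big)<K_w(m)<\frac{1+r}{1-r}\big(m+2E(m)\big).$$
For instance, $r=\frac12$ and $m=1000$ give $2455\le K_w(m)\le3272$.

In this example the number of constraints is sharp as well. Add a small multiple of $((rz_1)^k)_k$ to the sequence in Proposition 4.4. This breaks all ties, so that its modulus has a unique maximum, at an index beyond $K$. The system is invariant under the left shift. It therefore contains a sequence with a unique maximum at any prescribed $k\le K$, and none of these constraints can be omitted.

For comparison, take $m=2$, $z_1=1$ and $z_2\uparrow1$. The dual feasible set contains $(1,-1)/\|\mathbf a_1-\mathbf a_2\|_\infty$, so its Euclidean radius tends to infinity. The $k$th constraint strip has width at most $2/w_k$. Thus the index $k_0$ of [4, Eq. (4.3)] tends to infinity, whereas $J_2$ is fixed.

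The leading asymptotics require no convexity of the weight.

**Corollary 6.1.** *Let $w$ be a positive sequence, and let $m\to\infty$.*

(i) *If $w_k^{1/k}\to r\in(0,1)$, then $K_w(m)\sim\frac{1+r}{1-r}m$.*

(ii) *If $k^{-\alpha}\log(1/w_k)\to c\in(0,\infty)$ with $0<\alpha<1$, then*
$$K_w(m)\sim\bigg(\frac{\sqrt\pi\,\Gamma(\alpha)}{c\,\Gamma(\alpha+\frac12)}\,m\bigg)^{1/\alpha}.$$

(iii) *If $w_{k+1}/w_k\to0$, then $K_w(m)\sim m$.*

**Proof.** In (i) and (ii), let $Q(t)=ct^\alpha$, with $\alpha=1$ and $c=\log(1/r)$ in (i). We have already computed $\mu$ for $\alpha=1$. For $\alpha<1$, the integral term in (2.3) is $Q(N)I(\gamma)$, where $I$ is continuous and
$$I(0)=\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)}.$$
Since $\mu(N)\le I(0)Q(N)=o(N)$, the minimizing $\gamma$ tends to zero. Thus $\mu(N)\sim I(0)Q(N)$. In both cases it remains to show that $\mu(K_w(m))\sim m$.

By [4, Theorem 5.4], solutions are supported on indices where a nonzero member of the kernel system attains its norm. Let $N\ge1$ be such an index, say $w_N|u_N|=\|w\mathbf u\|_\infty=1$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|\log w_k+Q(k)|\le\varepsilon Q(k)+C_\varepsilon$ for all $k$. Apply Theorem 3.3 to $(1+\varepsilon)Q$, whose function (2.3) is at least $\mu$. We obtain
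$$\mu(N)\tanh\tau-\varepsilon Q(N)\le m\tau+C_\varepsilon+\tfrac12\log4m.$$
Since $Q=O(\mu)$, letting $m\to\infty$, then $\varepsilon\to0$, and then $\tau\to0$ gives $\limsup\mu(K_w(m))/m\le1$.

For the lower bound, fix $\delta\in(0,\frac14)$ and let $K$ be the largest integer with $\mu(K)\le(1-3\delta)m$. Repeat the construction in Proposition 4.4 for $e^{-Q}$, with this $\delta$ and with $d=\lceil\delta m\rceil$. The polynomial has degree at most $(1-\delta)m+4$, and the gain (4.4) is exponential in $m$. On $[0,N]$ the weights $w$ and $e^{-Q}$ differ by factors $e^{o(m)}$. Hence (4.5) holds for $w$ when $m$ is large, and $K_w(m)>K$ as in Theorem 5.2. Letting $\delta\to0$ completes (i) and (ii).

Part (iii) needs only a classical estimate of Turán type [17]. The divided differences of $z^N$ of order $j$ at the nodes have modulus at most $\binom Nj$. By Newton's formula, the polynomial interpolating $z^N$ at the nodes has coefficients of $\ell_1$ norm at most $\sum_j\binom Nj2^j=3^N$. Thus $|u_N|\le3^N\max_{k<m}|u_k|$. If $m$ is large and $w\mathbf u\neq0$ attains its norm at $N\ge m$, then
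$$1\le3^Nw_N/w_{m-1}\le3^N\varepsilon_m^{N-m+1},\qquad\varepsilon_m:=\sup_{k\ge m-1}w_{k+1}/w_k\to0.$$
Hence $N\le(1+o(1))m$, while always $K_w(m)\ge m-1$. □

For example, $w_k=e^{-\sqrt k}$ gives $K_w(m)\sim\pi^2m^2$. The Taylor features of the Gaussian kernel on a bounded interval fall under (iii), after rescaling the rows.
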